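\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition} \newtheorem{assumption}{Assumption}
\theoremstyle{remark} \newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE \bf Coordinated Path Following of UAVs over Integrally Connected Digraphs: Shared Randomness Gives $O(1)$ Expected Events per UAV and Rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article presents an event-triggered time-coordination algorithm for $n$ UAVs whose directed network contains a spanning tree only in an integral sense. For this setting, Kang, Kaminer, Cichella, and Hovakimyan proved a positive inter-event time and exponential convergence to a neighborhood that depends on the triggering threshold. The algorithm given here uses a common clock, knowledge of $n$ and of the connectivity window, and a shared table of random numbers. For every table, it satisfies an exponential input-to-state bound with no threshold term. If the network does not anticipate the table and the path-following errors stay below a design level, each UAV triggers at most $50$ events in expectation over the infinite horizon, for any $n$ and any initial error. Each rescheduling caused by larger errors adds at most as many. Randomness is also shown to be necessary when $n\geq4$ and links are guaranteed for at most a third of the window. In that case, every deterministic algorithm that has such a bound and leaves an isolated, undisturbed UAV on its schedule triggers $\Omega(t)$ events by time $t$ on some network.
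\end{abstract}

\section{INTRODUCTION}
Cooperative search, sequenced landing, and similar missions require several UAVs to pass given points of their trajectories at matching times. Coordinated path following meets this requirement in three layers. A planner produces the trajectories, a path-following controller keeps each vehicle close to a virtual target, and a time-coordination law adjusts the progress of the targets using data exchanged over a network.

The last layer is a consensus problem, and it has been solved under progressively weaker assumptions on the network. Bidirectional graphs connected in an integral sense were treated in \cite{Xargay,Cichella15}, and directed ones in \cite{KangIntegral}. In these works, data flow continuously over every available link.

Event-triggered communication \cite{Dimarogonas,Seyboth} replaces this flow by isolated samples. It has been developed for time-varying digraphs \cite{Shi,Han,Hao} and with designable inter-event times \cite{Berneburg}. Kang, Kaminer, Cichella, and Hovakimyan \cite{Kang} brought it to time coordination over integrally connected digraphs; see also \cite{Kang25}. Their Theorem~1 is the starting point of this article. It states that, for suitable gains, the coordination error decays exponentially up to a term proportional to the triggering threshold, the path-following error, and the variation of the desired pace. It also bounds the inter-event times from below. This limits the frequency of events, but allows their number to grow linearly with the duration of the mission.

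Related results on exact agreement do not close this gap. The quantized averaging algorithm of \cite{Rikos} stops transmitting, but needs a strongly connected digraph. The MinMax algorithms of Charron-Bost and Moran \cite{MinMax} reach exact agreement on rooted time-varying digraphs, but the agents transmit in every round and the convergence time has no uniform bound. The amortized midpoint algorithm \cite{Midpoint} converges at a uniform exponential rate, but may change its messages forever. The difficulty is that the root can move, and that a UAV cannot tell whether anybody hears it.

This article makes two contributions. The first is a new control law for the networks of \cite{Kang}. It needs a common clock, the fleet size $n$, a bound on the connectivity window, and shared random numbers. Its error bound has no threshold term and holds for all positive gains and all values of the random numbers. If the network does not anticipate these numbers, the expected \emph{total} number of events of a UAV is at most $50(1+\E R)$. Here $R$ counts the reschedulings caused by path-following errors above a design level. The second contribution is a converse for $n\geq4$ and links guaranteed for at most a third of the window. A deterministic law with a threshold-free exponential bound must trigger at a positive rate forever on some network, provided it leaves an isolated, undisturbed UAV on its schedule. To our knowledge, both results are new.

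Several tools are borrowed. We use the linear broadcast bound of El-Hayek, Henzinger, and Schmid \cite{ElHayek} and the halving step of \cite{Midpoint}. Random priorities that travel with values appear in the work of Aspnes \cite{Aspnes}. Isolating one contender by geometric coin tossing comes from \cite{BGI}, and our test block resembles the adopt-commit step of \cite{Gafni}. The converse builds on the deaf-agent argument of \cite{FNS}, which bounds contraction rates. The new ingredients are a procedure that reaches unanimity with constant probability at three events per UAV despite moving roots, and a way of charging contraction to events.

Section~\ref{sec:pre} collects the graph notions, and Section~\ref{sec:frame} states the problem. Section~\ref{sec:main} contains the algorithm and both theorems. Section~\ref{sec:ex} evaluates the constants in an example, and Section~\ref{sec:con} concludes.

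\section{PRELIMINARIES}\label{sec:pre}
\subsection{Graph Theory}
The network is a piecewise constant digraph $\mathcal{D}(t)$ on the nodes $1,\dots,n$, with $n\geq2$. An edge $j\to i$ lets $i$ receive from $j$, and $\mathcal{N}_i(t)$ is the set of such $j$. A digraph contains a spanning tree if some node has a directed path to every other node.

Given $\tau>0$, the intervals $[r\tau,(r+1)\tau)$, $r=0,1,\dots$, are called \emph{rounds}. The digraph of a round consists of the edges present at some instant of it. Let $I$ be an interval made of $l$ consecutive rounds. Node $j$ \emph{reaches} node $i$ in $I$ if there are nodes $j=i_0,i_1,\dots,i_l=i$ such that, for each $k$, either $i_{k-1}=i_k$ or $i_{k-1}\to i_k$ is an edge of the $k$th round of $I$. The nodes that reach all nodes in $I$ are its \emph{broadcasters}, and they form the set $\cB(I)$. Since a sequence may stay at a node, $J\subseteq I$ implies $\cB(J)\subseteq\cB(I)$.

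\begin{lemma}[{\cite[Theorem~3.6]{ElHayek}}]\label{lem:bc}
If $I$ has at least $\lceil(1+\sqrt2)n\rceil$ rounds and the digraph of each contains a spanning tree, then $\cB(I)\neq\emptyset$.
\end{lemma}

A \emph{block} is an interval of $3n$ rounds, which is long enough for Lemma~\ref{lem:bc}.

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{sec:frame}
\subsection{Path Following of a Single UAV}
We use the framework of \cite{Cichella15,Kang}. UAV $i$ has position $p_i$, a planned trajectory $p_{d,i}$, and a virtual time $\gamma_i$. Its path-following error is $e_{PF,i}(t)=p_i(t)-p_{d,i}(\gamma_i(t))$. A controller such as that of \cite{Cichella13} is assumed to keep the stacked error bounded:
\begin{equation}\label{eq:pf}
\|e_{PF}(t)\|\leq\rho,\qquad t\geq0.
\end{equation}
The error is fed back to the virtual time through
\begin{equation*}
\bar\alpha_i(t)=\frac{\dot p_{d,i}(\gamma_i(t))^\top e_{PF,i}(t)}{\|\dot p_{d,i}(\gamma_i(t))\|+\eta},\qquad \eta>0.
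\end{equation*}
We need only the inequality $|\bar\alpha_i|\leq\|e_{PF,i}\|$. As in \cite[Theorem~1]{Kang}, the analysis takes \eqref{eq:pf} as given, runs over all $t\geq0$, and does not impose range or speed limits on $\gamma_i$.

\subsection{Time Coordination of Multiple UAVs}
All UAVs know a locally Lipschitz desired pace $\dot\gamma_d$, and we put $\gamma_d(t)=\int_0^t\dot\gamma_d$. The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$. Let $Q\in\mathbb{R}^{(n-1)\times n}$ satisfy $Q1_n=0$ and $QQ^\top=\mathbb{I}_{n-1}$. The coordination error is
\begin{equation*}
\xi_{TC}=\begin{bmatrix}Q\gamma\\ \dot\gamma-\dot\gamma_d1_n\end{bmatrix}.
\end{equation*}
Since $Q^\top Q$ is the orthogonal projection onto $1_n^\perp$,
\begin{equation}\label{eq:diam}
|\gamma_i-\gamma_j|\leq\sqrt2\,\|Q\gamma\|.
\end{equation}
We call $x_i=\gamma_i-\gamma_d$ the \emph{offset} of UAV $i$.

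Each UAV maintains a \emph{packet}. Its \emph{events} are the instant $t=0$ and the instants at which the packet changes.

\begin{assumption}\label{as:1}
At time $t$, UAV $i$ knows $\mathcal{N}_i(t)$ and, without delay, the current packets of the members of $\mathcal{N}_i(t)$. It receives nothing else.
\end{assumption}

\begin{assumption}\label{as:2}
The UAVs have a common clock. Each knows its index, $n$, a common number $\tau\geq T$ with $T$ as below, and a common table of random numbers loaded before the mission.
\end{assumption}

\begin{assumption}\label{as:3}
There are $T\geq\delta>0$ such that, for every $t\geq0$, the edges present for a total time of at least $\delta$ during $[t,t+T]$ form a digraph that contains a spanning tree.
\end{assumption}

By Assumption~\ref{as:3} and Lemma~\ref{lem:bc}, every block has a broadcaster.

\begin{remark}
Assumptions~\ref{as:1} and~\ref{as:3} describe the network of \cite{Kang}. There too, the control law uses $\mathcal{N}_i(t)$, and the latest sample is handed over when a link becomes available. Neither link sensing nor this handover counts as an event. A receiver can store packets, so a packet has to cross a given edge at most once. The algorithm of \cite{Kang} also uses time stamps, and its gains depend on $n$, $T$, and $\delta$. The main additional resource in Assumption~\ref{as:2} is the table.
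\end{remark}

Without a further requirement, every UAV could ignore the others and track $\gamma_d$. We exclude this by the following property, which the law of \cite{Kang} has.

\smallskip
\noindent\textbf{(P)} If $e_{PF}\equiv0$ and $\dot\gamma_d\equiv1$, a UAV that starts with $\dot\gamma_i(0)=1$ and never has a neighbor keeps $\dot\gamma_i\equiv1$.

\smallskip
\noindent\textit{Problem (Time Coordination with Finitely Many Events):} Find a decentralized law with property (P) under which $\xi_{TC}$ decays exponentially, up to a term that vanishes with $e_{PF}$ and $\ddot\gamma_d$, and the total number of events is finite whenever $e_{PF}$ stays below a design level.

\section{MAIN RESULT}\label{sec:main}
UAV $i$ follows a scheduled offset $\theta_i(t)$ by means of
\begin{equation}\label{eq:law}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a(\gamma_i-\gamma_d-\theta_i)+\bar\alpha_i,
\end{equation}
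where $a,b>0$. The packets serve to agree on $\theta_i$. They change only at the ends of rounds, on the basis of the packets received during the round.

Let $\nu=\lceil\log_2n\rceil+2$, choose an integer $1\leq m\leq\nu$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
p_*=\frac{m\,n^{-2/m}}{2(m+\nu)},\qquad M=\left\lceil\frac{\ln(n+1)}{p_*}\right\rceil,\\
F=3n\tau\,(6\cdot2^mM+1).
\end{gathered}
\end{equation}
\emph{Frame} $k$ is the interval $[kF,(k+1)F)$. It consists of $M$ \emph{attempts} of $6\cdot2^m$ blocks each, followed by one \emph{halving block}.

A \emph{proposal} $v$ consists of a real value $\theta(v)$ and a label $(i,k)$, which records that UAV $i$ created it at time $kF$. Distinct proposals will have distinct labels. Proposals are ordered by value, with ties broken by label. UAV $i$ starts with the proposal of value $\gamma_i(0)$ and label $(i,0)$.

At the start of each attempt and of each halving block, the packet of UAV $i$ is a single proposal. The UAV sets $\theta_i$ to its value and keeps $\theta_i$ fixed until the next such instant. The fleet is \emph{unanimous} if all UAVs hold the same proposal.

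\smallskip
\noindent\textit{Attempts.} For each attempt, the table supplies the following independent random numbers:
\begin{itemize}
\item a start $s$, uniform on $\{0,\dots,3\cdot2^m-1\}$;
\item a level $z$, uniform on $\{2,\dots,m+\nu+1\}$;
\item a rank $g$ for each label, with $\Prob(g=j)=2^{-j}$, $j\geq1$.
\end{itemize}
We write $g(v)$ for the rank of the label of $v$. Number the blocks of the attempt from $0$, and let
\begin{equation*}
\ell_q=3\cdot2^{q-1}-2,\qquad\text{so that}\quad \ell_{q+1}=2\ell_q+2.
\end{equation*}
For $q=1,\dots,m$, \emph{stage} $q$ begins with block $s+\ell_q$. It consists of $\ell_q$ spreading blocks, one test block, and one announcement block. The stages are consecutive, and they fit in the attempt because $s+\ell_{m+1}<6\cdot2^m$.

In stage $q$, a proposal is \emph{due} if $g(v)=z-q$, \emph{overdue} if it was due in one of the stages $1,\dots,q-1$, and \emph{waiting} otherwise. During an attempt, a packet is a proposal or the blank symbol $\bot$. It changes only by the following rules.
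\begin{enumerate}
\item \textit{Spreading.} A UAV that holds a waiting proposal and receives due ones adopts the least of them.
\item \textit{Test.} A UAV that holds a due proposal and receives any different packet changes to $\bot$.
\item \textit{Announcement.} A UAV that holds $\bot$ or a waiting proposal and receives due ones adopts the least of them.
\item \textit{End of the attempt.} A UAV that holds $\bot$ resumes the proposal it held at the start of the attempt.
\end{enumerate}

\noindent\textit{Halving block.} After each round, UAV $i$ keeps in its packet the least proposal $v_i^-$ and the greatest proposal $v_i^+$ that it has held or received in this block. Fix a design level $h\in(0,\infty]$. At the end of frame $k$, the UAV \emph{reschedules} if
\begin{equation}\label{eq:trig}
\left|\frac1F\int_{kF}^{(k+1)F}\bar\alpha_i(t)\,dt\right|>h.
\end{equation}
In that case it sets $\omega_i^k=\frac1b\int_{kF}^{(k+1)F}\bar\alpha_i(t)\,dt$, and otherwise $\omega_i^k=0$. If $v_i^-=v_i^+$ and the UAV does not reschedule, it keeps this proposal. In all other cases it creates the proposal with label $(i,k+1)$ and value
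\begin{equation}\label{eq:mid}
\tfrac12\bigl(\theta(v_i^-)+\theta(v_i^+)\bigr)+\omega_i^k.
\end{equation}

\begin{remark}
The quantity $\omega_i^k$ in a rescheduling is the lasting shift that the same input $\bar\alpha_i$ would give an isolated UAV under the law of \cite{Kang}. Thus a large path-following error changes the schedule that the UAV proposes to the fleet, at most once per frame. An error with average at most $h$ moves only the UAV's own target through \eqref{eq:law}, and is not passed on.
\end{remark}

\begin{lemma}\label{lem:att}
Fix a network satisfying Assumption~\ref{as:3} and the proposals held at the start of an attempt.
\begin{enumerate}
\item[(a)] Each UAV has at most three events in the attempt, and ends with a proposal that some UAV held at the start.
\item[(b)] Once the fleet is unanimous, the attempt has no further events.
\item[(c)] The fleet ends unanimous with probability at least $p_*$.
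\end{enumerate}
\end{lemma}

\begin{proof}
The rules create no proposals, and none of them applies to a unanimous fleet. A due proposal held at the end of a test block, or adopted by Rule~3, is overdue in all later stages. Its holder therefore keeps it to the end of the attempt. Hence an event by Rule~1 can be followed only by an event by Rule~2. An event by Rule~2 can be followed only by one by Rule~3 or~4, and that event is the last. This proves (a) and (b).

For (c), let $\cP(I)$ be the set of proposals that the nodes of $\cB(I)$ hold at the start of the attempt. If $I$ contains a block, then $1\leq|\cP(I)|\leq n$. Let $I_q$ consist of the $\ell_{q+1}$ blocks from block $s$ to the end of stage $q$. Let $J_q\subset I_q$ consist of the spreading blocks of stage $q$. Define $\Omega_q$ as the set of outcomes for which
\begin{equation*}
\begin{gathered}
g\text{ has a unique maximizer }v\text{ on }\cP(I_q),\\
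g(v)=z-q,\qquad v\in\cP(J_q).
\end{gathered}
\end{equation*}
Steps 1--3 show that $\Omega_q$ implies unanimity. Step 4 bounds the probability of $\bigcup_q\Omega_q$.

Assume $\Omega_q$. Call a node \emph{clean} at a round boundary $t$ of $I_q$ if every node that reaches it between the start of $I_q$ and $t$ belongs to $\cB(I_q)$. A clean node itself belongs to $\cB(I_q)$. Concatenating the sequences in the definition of reaching gives two facts.
\begin{enumerate}
\item[(C1)] If a node is clean at the end of a round, then it and all nodes it hears in that round are clean at the start of the round.
\item[(C2)] For an interval $J\subseteq I_q$, every broadcaster of $J$ is clean at the start of $J$.
\end{enumerate}

\textit{Step 1: the stages before $q$.} No packet changes before stage~1. All proposals in $\cP(I_q)$ have rank at most $z-q$, so they are waiting in stages $1,\dots,q-1$. By (C1) and induction on the rounds, up to the start of stage $q$ a clean node receives only such proposals and retains its initial one.

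Let $w$ be due in a stage $q'<q$, and let $u$ be a broadcaster of the test block of that stage. By (C2), $u$ does not hold $w$ when this block starts. Nobody adopts a proposal during a test block, and a holder of $w$ that hears a nonholder becomes a nonholder. Since $u$ reaches everybody, nobody holds $w$ when the block ends. Only Rule~4 could restore $w$. Hence nobody holds an overdue proposal in stage $q$.

\textit{Step 2: spreading in stage $q$.} Now $v$ is due and the rest of $\cP(I_q)$ is waiting. By (C1) and induction, throughout $J_q$ a clean node holds and receives only proposals of $\cP(I_q)$. Since $v\in\cP(J_q)$, some $u\in\cB(J_q)$ held $v$ initially. By (C2) and Step~1, it still does at the start of $J_q$.

Let $i$ be clean at the end of $J_q$, and take a sequence by which $u$ reaches $i$ in $J_q$. By (C1), every node of the sequence is clean at the corresponding time. It therefore holds $v$ or a waiting proposal, and receives no due proposal other than $v$. Rule~1 passes $v$ along the sequence. Thus every node that is clean at the end of $J_q$ holds $v$.

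\textit{Step 3: test and announcement in stage $q$.} By (C1) and induction, clean nodes receive only $v$ during the test block, and keep it. A broadcaster of the test block starts this block with $v$, by (C2). The argument of Step~1 then removes every due proposal other than $v$. At the start of the announcement block, each node therefore holds $v$, $\bot$, or a waiting proposal. A broadcaster of this block holds $v$, again by (C2). Rule~3 brings $v$ to all nodes, and (b) preserves unanimity.

\textit{Step 4: the probability.} The maximum of $k\leq n$ independent ranks is unique with probability at least $2/3$. This is trivial for $k=1$. For $k\geq2$, let $k$ players toss fair coins in parallel, each leaving at its first tail, so that its rank is its number of tosses. Consider the first toss after which at most one player remains. Given that $j\geq2$ players take part in it, exactly one remains with probability $j/(j+1)\geq2/3$, and then the maximum is unique.

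The maximum exceeds $\nu+1$ with probability at most $n2^{-\nu-1}\leq1/8$. Hence, given $s$, the rank has a unique maximizer $v$ on $\cP(I_q)$ with $g(v)\leq\nu+1$ with probability more than $1/2$. Conditionally on this, $v$ is uniform on $\cP(I_q)\supseteq\cP(J_q)$ by symmetry. The independent level $z$ equals $q+g(v)$ with probability $1/(m+\nu)$. Therefore
\begin{equation}\label{eq:ratio}
\Prob(\Omega_q\mid s)\geq\frac{1}{2(m+\nu)}\,\frac{|\cP(J_q)|}{|\cP(I_q)|}.
\end{equation}
The sets $\Omega_q$ are disjoint, because $\max_{\cP(I_q)}g$ is nondecreasing in $q$ while $z-q$ is strictly decreasing.

The network can make an individual ratio in \eqref{eq:ratio} small, but the random start prevents it from doing so on average. Let $\varphi(j,\ell)\in[0,\ln n]$ be $\ln|\cP(I)|$ for the interval $I$ of $\ell$ blocks beginning with block $j$. Then
\begin{align*}
\sum_{q=1}^m\ln\frac{|\cP(I_q)|}{|\cP(J_q)|}
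&=\varphi(s,\ell_{m+1})-\varphi(s,\ell_1)\\
&\quad+\sum_{q=1}^m\bigl[\varphi(s,\ell_q)-\varphi(s+\ell_q,\ell_q)\bigr].
\end{align*}
When the $q$th bracket is summed over the $3\cdot2^m$ values of $s$, all but $\ell_q$ of the terms with a plus sign cancel. Its mean is thus at most $\ell_q\ln n/(3\cdot2^m)$. Since $\sum_{q\leq m}\ell_q\leq3\cdot2^m$, the whole expression has mean at most $2\ln n$. Jensen's inequality, applied to the average over $s$ and $q$, gives
\begin{equation*}
\frac1m\sum_{q=1}^m\E\,\frac{|\cP(J_q)|}{|\cP(I_q)|}\geq n^{-2/m}.
\end{equation*}
Together with \eqref{eq:ratio}, this yields $\Prob(\bigcup_q\Omega_q)\geq p_*$.
\end{proof}

\begin{lemma}\label{lem:half}
Suppose that the values held at the start of a halving block lie in $[\theta^-,\theta^+]$. Then the midpoints in \eqref{eq:mid} lie in a subinterval of half the length. Each UAV has at most $n$ events in the block, counting the one at its end. If the fleet starts the block unanimous, the only events are reschedulings.
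\end{lemma}

\begin{proof}
Let $\theta^*$ be the initial value of a broadcaster of the block. At the end, $\theta^-\leq\theta(v_i^-)\leq\theta^*\leq\theta(v_i^+)\leq\theta^+$ for all $i$. The midpoints therefore lie between $(\theta^-+\theta^*)/2$ and $(\theta^*+\theta^+)/2$. The pair $(v_i^-,v_i^+)$ delimits a growing interval in an ordered set of at most $n$ proposals, so it changes at most $n-1$ times. Creating a proposal adds one event. In a unanimous fleet, the pair never changes and $v_i^-=v_i^+$.
\end{proof}

The next assumption is needed only for counting events.

\begin{assumption}\label{as:4}
The table entries of an attempt are independent of the following data taken together: the entries of earlier attempts, the initial state, the signals $\dot\gamma_d$ and $e_{PF}$ before the attempt, and the network up to the end of the attempt.
\end{assumption}

\begin{remark}
Suppose that the initial state, the pace, and the external disturbances are independent of the table, and that the vehicles respond causally. Then Assumption~\ref{as:4} holds for every network fixed in advance, as in \cite{Kang}. It also holds if the links are determined by the positions of the UAVs. Indeed, $\theta_i$ is frozen during an attempt, so the motion during an attempt does not depend on its entries.
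\end{remark}

The matrix $A=\left[\begin{smallmatrix}0&1\\-a&-b\end{smallmatrix}\right]$ is Hurwitz. Fix $k_A,\mu>0$ with $\|e^{At}\|\leq k_Ae^{-\mu t}$ for $t\geq0$, and let $\sigma=1/(1-e^{-\mu F/2})$. Let $K_i$ be the number of events of UAV $i$ on $[0,\infty)$, and let $R$ be the number of frames at whose end some UAV reschedules.

\begin{theorem}\label{thm:main}
Let \eqref{eq:pf} and Assumptions~\ref{as:1}--\ref{as:3} hold. For any $a,b,\eta>0$, $h\in(0,\infty]$, and $1\leq m\leq\nu$, the algorithm above has property (P) and satisfies the following.

(i) For every table and all $t\geq0$,
\begin{equation}\label{eq:iss}
\begin{aligned}
\|\xi_{TC}(t)\|&\leq\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}\\
&\quad+\kappa_2\sup_{t'\leq t}\bigl(\|e_{PF}(t')\|+|\ddot\gamma_d(t')|\bigr),
\end{aligned}
\end{equation}
where $\lambda_{TC}=\min\{\mu/2,(\ln2)/F\}$ and
\begin{align*}
\kappa_1&=k_A\sqrt{2n}\left(\frac12+\frac{2a}{\mu}+\sigma\right),\\
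\kappa_2&=k_A\sqrt n\left(\frac1\mu+\frac Fb\Bigl(\frac{2a}{\mu}+3\sigma\Bigr)\right).
\end{align*}
If $R=0$, one may take $\kappa_2=k_A\sqrt n/\mu$.

(ii) For every table, consecutive events of a UAV are at least $\tau$ apart. Moreover, $R=0$ if $h\geq\rho$, and $R\leq\frac1{hF}\int_0^\infty\|e_{PF}\|\,dt$ for every finite $h$.

(iii) Under Assumption~\ref{as:4}, every UAV satisfies
\begin{equation}\label{eq:count}
\E K_i\leq\left(2+\frac3{p_*}\right)(1+\E R).
\end{equation}
For $m=\nu$ this is at most $50(1+\E R)$, and so at most $50$ when $h\geq\rho$. Almost surely on $\{R<\infty\}$, there is a finite time after which no events occur and all $\theta_i$ equal one constant.
\end{theorem}

\begin{proof}
A UAV with no neighbors and $\bar\alpha_i\equiv0$ never changes its packet. Then $\theta_i\equiv\gamma_i(0)$, and (P) follows from \eqref{eq:law}.

(i) Fix $t$. Let $W$ be the supremum in \eqref{eq:iss}, put $\bar\omega=FW/b$, and write $\lambda=\lambda_{TC}$. Every shift applied up to time $t$ satisfies $|\omega_i^k|\leq\bar\omega$. If $R=0$, we may take $\bar\omega=0$ instead.

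Let $D_k$ and $c_k$ be the length and the center of the smallest interval containing all $\theta_i(kF)$. By Lemmas~\ref{lem:att}(a) and~\ref{lem:half}, for $1\leq k\leq t/F$,
\begin{equation*}
D_k\leq\tfrac12D_{k-1}+2\bar\omega,\qquad |c_k-c_{k-1}|\leq\tfrac12D_{k-1}+\bar\omega.
\end{equation*}
Hence $D_k\leq2^{-k}D_0+4\bar\omega$. Since $\lambda F\leq\ln2$, we obtain
\begin{align}
|c_k-c_{k-1}|&\leq D_0e^{-\lambda kF}+3\bar\omega,\label{eq:jump}\\
|\theta_i(t')-c_k|&\leq\tfrac12D_k\leq D_0e^{-\lambda t'}+2\bar\omega,\label{eq:in}
\end{align}
where \eqref{eq:in} holds for every $k\geq0$ and every $t'\leq t$ in frame $k$.

On frame $k$, define $\zeta=[(x-c_k1_n)^\top\ \dot x^\top]^\top$. Then $\|\xi_{TC}\|\leq\|\zeta\|$, and \eqref{eq:law} reads
\begin{equation*}
\dot\zeta=(A\otimes\mathbb{I}_n)\zeta+\begin{bmatrix}0\\ a(\theta-c_k1_n)+\bar\alpha-\ddot\gamma_d1_n\end{bmatrix}.
\end{equation*}
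Here $\|\bar\alpha-\ddot\gamma_d1_n\|\leq\sqrt nW$. At time $kF$, the state $\zeta$ jumps by a vector of norm $\sqrt n|c_k-c_{k-1}|$. Variation of constants with \eqref{eq:jump} and \eqref{eq:in} gives
\begin{align*}
\frac{\|\zeta(t)\|}{k_A}&\leq e^{-\mu t}\|\zeta(0)\|\\
&+\sqrt n\int_0^te^{-\mu(t-t')}\bigl(aD_0e^{-\lambda t'}+2a\bar\omega+W\bigr)dt'\\
&+\sqrt n\sum_{1\leq k\leq t/F}e^{-\mu(t-kF)}\bigl(D_0e^{-\lambda kF}+3\bar\omega\bigr).
\end{align*}
As $\lambda\leq\mu/2$, we have $e^{-\mu(t-t')}e^{-\lambda t'}\leq e^{-\lambda t}e^{-\mu(t-t')/2}$. Also $\sum_{k\leq t/F}e^{-\mu(t-kF)/2}\leq\sigma$. Therefore
\begin{align*}
\frac{\|\zeta(t)\|}{k_A}&\leq e^{-\lambda t}\left[\|\zeta(0)\|+\sqrt nD_0\Bigl(\frac{2a}{\mu}+\sigma\Bigr)\right]\\
&\quad+\sqrt n\left[\frac W\mu+\bar\omega\Bigl(\frac{2a}{\mu}+3\sigma\Bigr)\right].
\end{align*}
Finally, $x(0)=\theta(0)=\gamma(0)$. Thus $\|x(0)-c_01_n\|\leq\sqrt nD_0/2$, and $D_0\leq\sqrt2\|Q\gamma(0)\|$ by \eqref{eq:diam}. It follows that $\|\zeta(0)\|\leq\sqrt{n/2}\,\|\xi_{TC}(0)\|$, which proves \eqref{eq:iss}.

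(ii) Events occur only at multiples of $\tau$. By \eqref{eq:trig}, a rescheduling requires the integral of $\|e_{PF}\|$ over the frame to exceed $hF$. This gives both statements on $R$.

(iii) Call a frame \emph{busy} if the fleet is not unanimous at its start. Say that it \emph{fails} if the fleet is not unanimous at the start of its halving block. An event at the end of a frame is attributed to that frame. A frame that is not busy does not fail, and its only events are reschedulings.

Condition on the data in Assumption~\ref{as:4}. They determine the initial proposals of the attempt and its network, so Lemma~\ref{lem:att}(c) applies. Hence, given the past, each attempt ends unanimous with probability at least $p_*$. Given the past at the start of a busy frame, the fleet is still not unanimous after $j$ attempts with probability at most $(1-p_*)^j$. In particular, the frame fails with probability at most
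\begin{equation*}
f=(1-p_*)^M\leq1/(n+1).
\end{equation*}
By Lemmas~\ref{lem:att} and~\ref{lem:half}, the conditional mean number of events of UAV $i$ in a busy frame, apart from a rescheduling, is at most
\begin{equation*}
3\sum_{j=0}^{M-1}(1-p_*)^j+nf\leq(1-f)\left(\frac3{p_*}+1\right).
\end{equation*}

Let $Z_k$ count the busy frames among $0,\dots,k$. A frame other than the first is busy only if its predecessor failed or ended with a rescheduling. Thus $\E Z_k\leq1+f\,\E Z_k+\E R$, that is, $\E Z_k\leq(1+\E R)/(1-f)$. Let $k\to\infty$, and add the initial event and at most $R$ reschedulings. This gives \eqref{eq:count}. For $m=\nu$ we have $n^{-2/m}\geq1/4$, so $p_*\geq1/16$ and $2+3/p_*\leq50$.

Any $j$ given consecutive frames all fail with probability at most $f^j$. So, almost surely, infinitely many frames do not fail. If $R<\infty$, one of them comes after the last rescheduling. From then on, the fleet is unanimous and has no events.
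\end{proof}

\begin{remark}
Fix $\varepsilon\in(0,1]$ and take $m=\lceil\varepsilon\nu\rceil$. Then $p_*\geq\varepsilon4^{-1/\varepsilon}/4$ and $2^m\leq2(8n)^\varepsilon$. The factor in \eqref{eq:count} is at most $2+12\cdot4^{1/\varepsilon}/\varepsilon$ for all $n$, and $F=O(\tau n^{1+\varepsilon}\ln n)$. For fixed $a$, $b$, and $\tau=T$, the rate is therefore at least of order $1/(Tn^{1+\varepsilon}\ln n)$.

In comparison, the rate certified in \cite[Theorem~1]{Kang} is at most $(\delta')^n/(6n^2T)$, where $\delta'=\min\{1,a\delta/b\}e^{-(n-1)aT/b}$. For all gains, $\delta'\leq1/(e(n-1))$.
\end{remark}

\begin{remark}\label{rem:fast}
Small fleets are better served by a shorter attempt with $O(\ln n)$ events. Let it have $c=\lceil8\ln n\rceil$ blocks. In each block, the table gives every label an independent fair bit. A UAV whose proposal has bit $0$ adopts a proposal with bit $1$ when it receives one, so it has at most one event per block.

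Fix a broadcaster of the block. Any proposal other than the broadcaster's disappears if its bit is $0$ and the broadcaster's is $1$, which has probability $1/4$. The expected number of proposals in excess of one thus shrinks by the factor $3/4$ per block. The attempt fails with probability at most $(n-1)(3/4)^c\leq(n-1)/n^2\leq1/(n+1)$. The proof of Theorem~\ref{thm:main} applies with $M=1$, $F=3n\tau(c+1)$, and the factor $2+c(n+1)/n$ in \eqref{eq:count}.
\end{remark}

We now show that the table is needed. Take $e_{PF}\equiv0$ and $\dot\gamma_d\equiv1$. In a \emph{deterministic algorithm}, the packet and the virtual time of UAV $i$ on $[0,t]$ are functions of $i$, its initial state, and what it observes on $[0,t]$ under Assumption~\ref{as:1}. Packets are right-continuous and piecewise constant, and $\gamma_i$ is continuously differentiable. Packets may have arbitrary content, reactions may be instantaneous, and the algorithm may use the clock, $n$, $T$, and $\delta$.

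\begin{theorem}\label{thm:low}
Let $n\geq4$ and $T\geq3\delta$. Suppose that a deterministic algorithm with property (P) guarantees
\begin{equation}\label{eq:hyp}
\|\xi_{TC}(t)\|\leq\kappa\|\xi_{TC}(0)\|e^{-\lambda t}+\Delta
\end{equation}
on all networks satisfying Assumption~\ref{as:3} with these $T$ and $\delta$, where $\kappa\geq1$, $\lambda>0$, and $\Delta\geq0$. Put
\begin{equation*}
\Lambda=\ln\frac3{1-e^{-\lambda\delta}},\qquad C=\frac{\lambda\delta+\ln\bigl(9\kappa(1+1/\lambda)\bigr)}{\Lambda}.
\end{equation*}
Let $\dot\gamma(0)=1_n$, $\gamma_2(0)=D>0$, and $\gamma_i(0)=0$ for $i\neq2$.

(a) If $\Delta=0$, there is one such network on which, for every $t$, UAVs $3$ and $4$ together have at least $\lambda t/(2\Lambda)-C$ events in $[0,t]$.

(b) If $\Delta>0$, there is such a network on which they together have at least $\ln(D/\Delta)/(2\Lambda)-C$ events.
\end{theorem}

\begin{proof}
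\textit{Step 1: the networks.} Period $r$ is the interval $[2r\delta,2(r+1)\delta)$. Its first half has the edges $1\to3$ and $2\to4$. Its second half has $3\to2$, or $4\to1$, or both. The edges $1\to i$ for $i\geq5$ are always present. An interval of length $3\delta$ contains a complete first half and a complete second half, and their union contains a spanning tree. So all these networks satisfy Assumption~\ref{as:3}. They are acyclic at every instant, so instantaneous reactions create no loops. A \emph{history} of length $r$ is a choice of the first $r$ second halves.

The sets $\{1,3\}$ and $\{2,4\}$ are called \emph{teams}, with \emph{heads} $1,2$ and \emph{relays} $3,4$. A team \emph{listens} in a period if its head hears the other relay, and is \emph{deaf} otherwise. The only restriction is that the teams are not both deaf. The \emph{view} of a team after $r$ periods is the record of its members' observations on $[0,2r\delta)$.

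A head hears nothing in a first half, and a relay hears nothing in a second half. Hence the view $w$ after $r$ periods determines the packet of the team's relay throughout period $r$. Call $w$ \emph{loud} if this relay has an event in period $r$, and \emph{quiet} otherwise. The next view is determined by $w$, by whether the team listens, and, if it does, by the packet of the other relay during the period.

Put $\beta=e^{-\lambda\delta}$. In case (a), let $r_*=\infty$. In case (b), we may assume $\kappa D>\Delta$, since otherwise the claim is trivial. We then let $r_*\geq1$ be the least integer with $\kappa D\beta^{2r_*}\leq\Delta$.

For a view $w$ after $r\leq r_*$ periods, let $y(w)$ be the offset of its head at time $2r_*\delta$ if the team is deaf from period $r$ on. In case (a) this means the limit as $t\to\infty$. The limit exists because $\|\xi_{TC}(0)\|\leq D$, so that $|\dot x_i(t)|\leq\kappa De^{-\lambda t}$. Extending a view by a deaf period does not change $y$.

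\textit{Step 2: chains.} A \emph{chain} at step $r$ is a sequence of views $w_0,\dots,w_l$ after $r$ periods, with $1\leq l\leq3$ and alternating teams, subject to two conditions. First, each \emph{link} $(w_{j-1},w_j)$ comes with a history that produces both views. Second, views of the same team have the same relay packet just before time $2r\delta$. The \emph{gap} of the chain is $|y(w_0)-y(w_l)|$. Two kinds of chains can be extended to step $r+1$ without changing the gap.

Suppose that the chain is a single link $(w,w')$. Extend its history in the three possible ways. With superscripts $0$ for deaf and $+$ for listening, the resulting views form the sequence
\begin{equation*}
w^0,\quad (w')^+,\quad w^+,\quad (w')^0.
\end{equation*}
The relay packets in period $r$ are determined by $w$ and $w'$. So the listening views are well defined, and the second condition holds. The end views are deaf extensions, so the gap is unchanged.

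Suppose instead that $l\geq2$ and all views are quiet. Make the two end views deaf and let the inner views listen. No link has two deaf ends, so each history has a corresponding extension. The two neighbors of an inner view are quiet and have the same relay packet. The inner view therefore has the same extension in both of its links. No relay packet changes, so we again obtain a chain with the same gap.

\textit{Step 3: a fast drop of the gap costs an event.} Start at step $0$ with the single link given by the empty history. By (P), its gap is $G_0=D$.

Given a chain at step $r<r_*$ with gap $G_r$, cut it into pieces. Each link with a loud end is a \emph{loud piece} by itself. The remaining links are consecutive, because $l\leq3$ and, if the first and third links have only quiet ends, so does the second. If there are any, they form one \emph{quiet piece}.

The gaps of the pieces add up to at least $G_r$. Hence either the quiet piece has gap at least $\beta G_r$, or some loud piece has gap at least $(1-\beta)G_r/3=e^{-\Lambda}G_r$. Select such a piece and extend it by Step~2. If $k_r$ of the first $r$ selections are loud, then
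\begin{equation}\label{eq:gap}
G_r\geq D\beta^re^{-\Lambda k_r}.
\end{equation}
Each history of the chain at step $r+1$ extends a history of the selected piece. By induction, each history at step $r$ contains at least $k_r$ events of the relays.

\textit{Step 4: conclusion.} In case (a), consider a link $(w,w')$ at step $r$. By \eqref{eq:diam} and \eqref{eq:hyp}, the offsets of the heads at time $2r\delta$ differ by at most $\sqrt2\kappa D\beta^{2r}$. In its deaf continuation, each offset then moves by at most $\kappa D\beta^{2r}/\lambda$. Summing over the links gives
\begin{equation*}
G_r\leq3(\sqrt2+2/\lambda)\kappa D\beta^{2r}.
\end{equation*}
With \eqref{eq:gap}, this yields $\Lambda k_r\geq r\lambda\delta-\ln(9\kappa(1+1/\lambda))$. The histories of all the chains form an infinite, finitely branching tree. By K\"onig's lemma it has an infinite branch, which defines one network. Taking $r=\lfloor t/(2\delta)\rfloor$ proves (a).

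In case (b), at step $r_*$ the values of $y$ are the actual offsets of the heads. So \eqref{eq:diam} and \eqref{eq:hyp} give $G_{r_*}\leq6\sqrt2\,\Delta$. Minimality of $r_*$ gives $\beta^{r_*}>\beta\sqrt{\Delta/(\kappa D)}$. By \eqref{eq:gap},
\begin{equation*}
\Lambda k_{r_*}\geq\tfrac12\ln(D/\Delta)-\lambda\delta-\ln(6\sqrt{2\kappa}).
\end{equation*}
Since $6\sqrt{2\kappa}\leq9\kappa$, any continuation of a history of the last chain proves (b).
\end{proof}

\begin{remark}
Let $n\geq4$ and $T\geq3\delta$. The guarantee of \cite[Theorem~1]{Kang} has the form \eqref{eq:hyp}. By Theorem~\ref{thm:low}, no deterministic law with property (P) and such a guarantee has an event count bounded independently of the initial error. Part (a) also applies to our algorithm once its table is fixed. For each table, some network makes it trigger forever, although \eqref{eq:iss} still holds. Assumption~\ref{as:4} therefore cannot be dropped from Theorem~\ref{thm:main}(iii).
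\end{remark}

\section{NUMERICAL EXAMPLE}\label{sec:ex}
We evaluate the bounds for the data of \cite{Kang}: $n=5$, $T=0.09\,$s, $\delta=0.03\,$s, $a=3.75$, and $b=4.82$. The numbers below come from the formulas, not from a simulation. Since $T=3\delta$, Theorem~\ref{thm:low} applies to this class of networks. The rate certified in \cite{Kang} is about $1.3\times10^{-10}\,\mathrm{s}^{-1}$.

Take $\tau=T$, $h\geq\rho$, and $\mu=0.97$. For $m=\nu=5$, \eqref{eq:par} gives $p_*\approx0.131$, $M=14$, and $F\approx3630\,$s. Then $\lambda_{TC}\approx1.9\times10^{-4}\,\mathrm{s}^{-1}$, and $\E K_i<25$ under Assumption~\ref{as:4}. The attempt of Remark~\ref{rem:fast} gives $F=18.9\,$s, $\lambda_{TC}\approx0.037\,\mathrm{s}^{-1}$, and $\E K_i<18$.

These are comparisons of worst-case guarantees. On the particular network simulated in \cite{Kang}, the linear law converges much faster than its certified rate, whereas the length of our frames is built into the algorithm. The attempt of Lemma~\ref{lem:att} is too slow for the $21\,$s mission considered there. Its advantage is an event count that stays bounded as the fleet and the mission grow.

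\section{CONCLUSION}\label{sec:con}
With a common clock, known network bounds, and shared random numbers, time coordination over integrally connected digraphs admits an exponential error bound with no threshold term. If the network does not anticipate the random numbers, the expected cost is a constant number of events per UAV, plus as many for each rescheduling. For $n\geq4$ and $T\geq3\delta$, every deterministic law with property (P) and such a bound needs a number of events that grows linearly with time on some network. We do not know whether the constant count can be achieved with private random numbers, or without knowledge of $n$ and $T$.

\end{document}
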